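# A Short Proof of the Error Bound for Inverting the Radon Transform by Wavelet Shrinkage

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lee and Lucier bounded the mean square error of wavelet shrinkage for the Radon transform, and for other homogeneous operators, in terms of two Besov-space parameters of the image. We derive their bound, and the resulting rate of convergence, from an exact formula for the error made in shrinking one number. The formula holds for every value of the noise, so we need neither to sort coefficients by size nor to analyze a risk function. As in their work, the noise is Gaussian and white, the wavelets are compactly supported and orthonormal, and the image is supported in the unit cube and lies in $B^\beta_{p,p}$ with $p=(2\alpha+d)/(\beta+d/2+\alpha)$, where $\alpha$ is the order of the operator. The wavelets need only have $\alpha$ derivatives in $L^2$. The same argument covers a shrinkage parameter that is chosen from the data within fixed limits.

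*Index Terms*—Radon transform, wavelet shrinkage, wavelet-vaguelette decomposition, Besov spaces, error estimates.

## I. INTRODUCTION

In tomography one recovers an image from noisy measurements of its line integrals. Integration along lines damps fine detail, so any method that restores this detail also amplifies the noise. Wavelet shrinkage controls the amplification one scale at a time, and an explicit error bound tells us how much to shrink.

The planar Radon transform is the case $d=2$, $\alpha=1/2$ of a general problem. A linear operator $A$, from a subspace of $L^2(\mathbb R^d)$ to a Hilbert space $\mathcal Y$, satisfies

$$(1)\quad \widehat{A^*Af}(\xi)=|\xi|^{-2\alpha}\widehat f(\xi)$$

with $\alpha\ge0$, and we observe

$$(2)\quad Y=Af+\sigma W,$$

where $W$ is Gaussian white noise and $\sigma>0$. Donoho [5] proposed to estimate each wavelet coefficient of $f$ by testing $Y$ against a *vaguelette*, and then to shrink the estimates toward zero.

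Lee and Lucier [10] found explicit shrinkage amounts for this method. For $\beta>0$, put

$$(3)\quad p=\frac{2\alpha+d}{\beta+d/2+\alpha},\qquad r=1-\frac p2=\frac{\beta}{\beta+d/2+\alpha}.$$

Assume that $f$ is in the domain of $A$, is supported in the unit cube, and belongs to $B^\beta_{p,p}$. Use compactly supported orthonormal wavelets with $\alpha$ derivatives in $L^2$. Let $\varepsilon$ be $\sigma$ times the largest norm of a vaguelette, and let $a\ge0$. Form $\tilde f$ by shrinking the coefficients at each level $k_0\le k<m$ by $a\varepsilon2^{k\alpha}$, and let $f_m$ be the projection of $f$ on the levels below $m$. We shall prove that

$$(4)\quad E\|f_m-\tilde f\|_{L^2}^2\le |f|^p_{B^\beta_{p,p}}\,\varepsilon^{2-p}(1+a^2)^{1-p/2}+\kappa C_2\,2^{m(2\alpha+d)}\varepsilon^2\int_a^\infty(t-a)^2P(t)\,dt+S_0 .$$

Here $P$ is the standard normal density and $C_2=2(2^d-1)/(2^{2\alpha+d}-1)\le2$. The constant $\kappa$ accounts for wavelets that overlap the boundary of the cube, and $S_0$, a constant times $\varepsilon^2$, accounts for the unshrunk coarse coefficients.

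The main bound of Lee and Lucier, formula (41) of [10], has the larger factor $2a^{2-p}+a^{-p}$ in place of $(1+a^2)^{1-p/2}$. It is written with $\varepsilon=\sigma$ and $\kappa=1$, and with $S_0$ omitted. Thus (4) contains it. From (4) we obtain their choice of $a$ and their rate of convergence. With $N=2^{md}$ observations and a fixed noise level per observation, this rate is $(\ln N/N)^r$.

Our proof rests on one identity for the shrinkage operator $S_\mu$. For $t\ge0$, $\mu\ge0$, and every real $z$,

$$(5)\quad |S_\mu(t+z)-t|=\max\bigl\{\,|z|-\mu,\ \min\{t,\ \mu-z\}\,\bigr\}.$$

We square (5), take expectations, and sum over the coefficients. The first entry of the maximum gives the Gaussian integral in (4), and the second gives the Besov semi-norm.

The proof in [10] extends that of Chambolle, DeVore, Lee, and Lucier [2] for $\alpha=0$. It quotes a two-case bound on the risk of shrinkage, divides the coefficients into large and small ones, and estimates four sums separately. The shortest earlier route that we know uses instead the scalar risk inequality (15) below, which goes back to Donoho and Johnstone [6]; see [8, Ch. 8] and [7, Lemma 1]. That route also leads to (4), so we claim no credit for the smaller factor, or for the standard step of summing such an inequality over an $\ell^p$ ball. However, the usual proof of (15) is itself an argument about the risk function. One writes the risk as an integral over three regions, differentiates it in $t$, and integrates a bound on the derivative. A second bound then comes from the limit $t\to\infty$ or from Stein's identity. The identity (5) replaces all of these steps, and gives both bounds at once without loss in the constants.

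Other authors have bounded thresholding errors before taking expectations. Donoho [4] did so for noise no larger than the threshold, and Delyon and Juditsky [3] did so for general noise with larger constants. Averkamp and Houdré [1] studied risk bounds for non-Gaussian noise. We obtain (5) from the known description of shrinkage as a median (see Li and Osher [11]), but we do not know of an earlier statement of (5) itself. For tomography, Kolaczyk [9] proposed different shrinkage amounts. Miller and Hohage [12] treat Besov penalties for much more general operators by means of variational source conditions.

None of these results is used below. In particular, we do not need the vaguelettes to form a Riesz basis. We therefore do not reprove the sufficient condition for this that is quoted in [10], and we do not revisit the experiments reported there.

## II. PRELIMINARIES

Functions and Hilbert spaces are real. The inner products of $L^2(\mathbb R^d)$ and $\mathcal Y$ are $\langle\cdot,\cdot\rangle$ and $[\cdot,\cdot]$, and $\widehat g(\xi)=\int e^{-2\pi i\xi\cdot x}g(x)\,dx$. We write $x^+=\max\{x,0\}$.

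The *shrinkage* operator $S_\mu$: For $\mu\ge0$, $S_\mu(y)=\operatorname{sign}(y)(|y|-\mu)^+$.

The *multiplier* $K^s$: For real $s$, $\widehat{K^sg}(\xi)=|\xi|^s\widehat g(\xi)$. The domain of $A$ consists of the $g\in L^2$ with $K^{-\alpha}g\in L^2$, and on this domain (1) means that

$$(6)\quad [Ag,Ah]=\langle K^{-\alpha}g,K^{-\alpha}h\rangle .$$

The *Gaussian tail* $\rho$: For a standard normal variable $\zeta$ and $a\ge0$,

$$(7)\quad \rho(a)=E\,S_a(\zeta)^2=2\int_a^\infty(t-a)^2P(t)\,dt\le e^{-a^2/2}.$$

The inequality, also used in [10], follows on putting $t=a+u$, since $P(a+u)\le e^{-a^2/2}P(u)$ for $u\ge0$.

## III. WAVELETS AND BESOV SPACES

Fix integers $m>k_0\ge0$. Let $\Phi$ be a compactly supported scaling function on $\mathbb R^d$, with compactly supported wavelets $\psi^{(i)}$, $1\le i<2^d$. For $\lambda=(k,j,i)$ we write $\psi_\lambda=2^{kd/2}\psi^{(i)}(2^k\cdot-j)$, and we put $\Phi_l=2^{k_0d/2}\Phi(2^{k_0}\cdot-l)$. The $\Phi_l$, together with the $\psi_\lambda$ with $k\ge k_0$, form an orthonormal basis of $L^2(\mathbb R^d)$. Our only smoothness assumption on the basis is that

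$$c_0=\|K^\alpha\Phi\|_{L^2}^2\quad\text{and}\quad c_i=\|K^\alpha\psi^{(i)}\|_{L^2}^2$$

are finite. This holds under each of the regularity conditions in [10]. We set

$$\varepsilon^2=\sigma^2\max_{i\ge1}c_i .$$

Since $f$ is supported in the unit cube, we keep only the basis functions whose supports meet the cube. For a constant $\kappa$ that depends only on the basis, there are at most $\kappa2^{k_0d}$ such $\Phi_l$, and at most $\kappa(2^d-1)2^{kd}$ such $\psi_\lambda$ at level $k$. Sums over $l$ and $\lambda$ run over these indices, and $k$ always denotes the level of $\lambda$.

Let $t_\lambda=\langle f,\psi_\lambda\rangle$. As in [10], we define the Besov semi-norm by the wavelet coefficients:

$$|f|^p_{B^\beta_{p,p}}=\sum_\lambda2^{ksp}|t_\lambda|^p,\qquad s=\beta+d\Bigl(\frac12-\frac1p\Bigr).$$

By (3), $0<p<2$ and $sp=p(\beta+d/2)-d=\alpha(2-p)=2\alpha r$. Therefore, with $\tau_k=2^{k\alpha}\varepsilon$,

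$$(8)\quad \sum_\lambda|t_\lambda|^p\,\tau_k^{2r}=|f|^p_{B^\beta_{p,p}}\,\varepsilon^{2r}.$$

## IV. VAGUELETTE COEFFICIENTS AND NOISE MODEL

By (6), the map $K^{-\alpha}g\mapsto Ag$ preserves inner products. Its domain contains every function in $L^2$ with compactly supported Fourier transform, so it extends to an isometry $J:L^2(\mathbb R^d)\to\mathcal Y$. If $\varphi$ and $K^\alpha\varphi$ are in $L^2$, then

$$[Af,JK^\alpha\varphi]=\langle K^{-\alpha}f,K^\alpha\varphi\rangle=\langle f,\varphi\rangle .$$

White noise has the property that $[W,u]$ is $N(0,\|u\|_{\mathcal Y}^2)$ for each $u\in\mathcal Y$. Hence $[Y,JK^\alpha\varphi]$ is Gaussian, with mean $\langle f,\varphi\rangle$ and variance $\sigma^2\|K^\alpha\varphi\|_{L^2}^2$.

We apply this to the basis functions. The vaguelettes of [5] and [10] are $U_\lambda=2^{-k\alpha}JK^\alpha\psi_\lambda$, and a change of variables gives $\|U_\lambda\|^2_{\mathcal Y}=c_i$. The observed coefficients are thus

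$$(9)\quad y_\lambda=2^{k\alpha}[Y,U_\lambda]=t_\lambda+z_\lambda,$$

where $z_\lambda$ is a mean-zero Gaussian variable with variance at most $\tau_k^2$. No independence of the $z_\lambda$ will be needed.

In the same way, $y_l=[Y,JK^\alpha\Phi_l]$ has mean $\langle f,\Phi_l\rangle$ and variance $2^{2k_0\alpha}c_0\sigma^2$. These variances sum to at most

$$S_0=\kappa c_0\,2^{k_0(2\alpha+d)}\sigma^2 .$$

## V. VARIATIONAL PROBLEMS AND SHRINKAGE

Given $\gamma\ge0$ and a real number $\beta_0$, the method of [10] chooses coefficients $g_\lambda$ to minimize

$$\sum_{k<m}\Bigl(2^{-2k\alpha}(y_\lambda-g_\lambda)^2+2\gamma\,2^{k(\beta_0-d/2)}|g_\lambda|\Bigr).$$

This is a least-squares fit with a $B^{\beta_0}_{1,1}$ penalty. Since $(y-g)^2+2\mu|g|$ is smallest at $g=S_\mu(y)$, the reconstruction is

$$(10)\quad \tilde f=\sum_ly_l\Phi_l+\sum_{k<m}S_{\mu_k}(y_\lambda)\psi_\lambda,\qquad \mu_k=\gamma\,2^{k(\beta_0-d/2+2\alpha)}.$$

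We compare it with $f_m=\sum_l\langle f,\Phi_l\rangle\Phi_l+\sum_{k<m}t_\lambda\psi_\lambda$. Measured in units of the noise, the shrinkage amounts are

$$(11)\quad a_k=\frac{\mu_k}{\tau_k}=a\,2^{k(\beta_0-d/2+\alpha)},\qquad a=\frac\gamma\varepsilon .$$

We now prove (5). The number $S_\mu(y)$ is the point of $[y-\mu,y+\mu]$ nearest to zero, so

$$S_\mu(y)=\max\{y-\mu,\ \min\{0,\ y+\mu\}\}.$$

Let $e=S_\mu(t+z)-t$. Because $S_\mu$ is odd, we can use this formula at both $y=t+z$ and $y=-t-z$:

$$(12)\quad e=\max\{z-\mu,\ \min\{-t,\ \mu+z\}\},$$

$$(13)\quad -e=\max\{-z-\mu,\ \min\{t,\ \mu-z\}\}.$$

So $|e|$ is the largest of $|z|-\mu$, $\min\{t,\mu-z\}$, and $\min\{-t,\mu+z\}$. For $t\ge0$ the third number is at most zero, while at least one of the first two is nonnegative. This proves (5).

By (5), either $|e|=|z|-\mu$ or $|e|=\min\{t,\mu-z\}$, and the number that equals $|e|$ is nonnegative. Hence

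$$(14)\quad e^2\le S_\mu(z)^2+\min\{t^2,\ (\mu-z)^2\}.$$

If $z$ is random, with mean zero and variance at most $\tau^2$, then $E(\mu-z)^2\le\mu^2+\tau^2$, and so

$$(15)\quad E\,|S_\mu(t+z)-t|^2\le E\,S_\mu(z)^2+\min\{t^2,\ \mu^2+\tau^2\}.$$

Changing the signs of $t$ and $z$ shows that (15) also holds for $t<0$.

## VI. ERROR ESTIMATES

We apply (15) to each coefficient (9), with $\tau=\tau_k$ and $\mu=a_k\tau_k$. Since $z_\lambda$ is Gaussian with variance at most $\tau_k^2$, the first term is at most $\tau_k^2\rho(a_k)$. For the second term we use $\min\{u,v\}\le u^{1-r}v^r$. This gives

$$E\,|S_{\mu_k}(y_\lambda)-t_\lambda|^2\le(1+a_k^2)^r\,|t_\lambda|^p\tau_k^{2r}+\tau_k^2\rho(a_k).$$

Now sum over $\lambda$, using orthonormality, (8), and the count of indices in Section III:

$$(16)\quad E\|f_m-\tilde f\|_{L^2}^2\le|f|^p_{B^\beta_{p,p}}\varepsilon^{2r}\max_{k_0\le k<m}(1+a_k^2)^r+\kappa(2^d-1)\,\varepsilon^2\sum_{k=k_0}^{m-1}2^{k(2\alpha+d)}\rho(a_k)+S_0 .$$

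For $\beta_0=d/2-\alpha$, every $a_k$ equals $a$. The sum in (16) is then geometric, and **(16) gives the main bound (4)**.

To compare with [10], note that for $x>0$,

$$(17)\quad (1+x^2)^r=(1+x^2)(1+x^2)^{-p/2}\le x^{2-p}+x^{-p}.$$

Taking $x=a$ shows that (4) implies formula (41) of [10].

Taking $x=a_k$, with $a>0$, recovers their estimate for general $\beta_0$. Indeed, their factors $T(\beta_0)$ and $T^*(\beta_0)$ are the maxima of $(a_k/a)^{2-p}$ and $(a_k/a)^{-p}$ over $k_0\le k<m$. By (11), both are bounded independently of $m$ if and only if $\beta_0=d/2-\alpha$. For larger $\beta_0$, the maximum in (16) grows geometrically with $m$. For smaller $\beta_0$, we have $\rho(a_k)\to1$, so almost all of the noise at fine levels is retained. From now on we take $\beta_0=d/2-\alpha$.

We next choose $a$. Let $M>0$ satisfy $|f|_{B^\beta_{p,p}}\le M$, and set

$$(18)\quad a^2=2\Bigl(\ln\bigl[2^{m(2\alpha+d)}(\varepsilon/M)^p\bigr]\Bigr)^+ .$$

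Then $2^{m(2\alpha+d)}\varepsilon^2e^{-a^2/2}\le M^p\varepsilon^{2r}$. Since $C_2\le2$, (4) and (7) give

$$(19)\quad E\|f_m-\tilde f\|_{L^2}^2\le M^p\varepsilon^{2r}\bigl((1+a^2)^r+\kappa\bigr)+S_0 .$$

Following [10], write $N=2^{md}$ and $\varepsilon^2=\sigma_0^2/N$. When $\varepsilon=\sigma$, the number $\sigma_0$ is the noise level of each of $N$ observations. Then (18) is the parameter of Lee and Lucier, extended by zero where their formula is undefined:

$$a^2=\Bigl(D_1\ln N-D_2\ln\frac M{\sigma_0}\Bigr)^+,\qquad D_1=\frac{4\alpha}d+2r,\quad D_2=2p .$$

Suppose, as they do, that $\sigma_0\le M$. Then $a^2\le D_1\ln N$. Also $\varepsilon\le M$, so $S_0$ is at most a constant times $M^p\varepsilon^{2r}$. Hence (19) yields the **rate of convergence**

$$(20)\quad E\|f_m-\tilde f\|_{L^2}^2\le C\,M^p\Bigl(\frac{\sigma_0^2}{N}\Bigr)^{\beta/(\beta+d/2+\alpha)}\Bigl((D_1\ln N)^{\beta/(\beta+d/2+\alpha)}+1\Bigr),$$

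where $C$ depends only on $\alpha$, $d$, $k_0$, and the wavelets.

Lee and Lucier state the case $a<1$ separately, with a different power of the logarithm. In that case (19) shows that the logarithm can be omitted altogether. No upper bound on $M/\sigma_0$ is required. Finally, (20) also holds for any $a$ that minimizes the right side of (4) with $M$ in place of $|f|_{B^\beta_{p,p}}$, since the minimum is no larger than the value at (18).

## VII. DISCRETIZATION AND ESTIMATED PARAMETERS

The proof is complete. We close with two remarks on its use.

First, the levels $k\ge m$, which are set aside in [10], do not change the rate when $f$ is bounded. In that case $|t_\lambda|\le C\|f\|_{L^\infty}2^{-kd/2}$. Writing $t_\lambda^2=|t_\lambda|^p|t_\lambda|^{2r}$ and recalling that $sp=2\alpha r$, we get

$$\|f-f_m\|_{L^2}^2=\sum_{k\ge m}t_\lambda^2\le C\,|f|^p_{B^\beta_{p,p}}\bigl(\|f\|_{L^\infty}^2\,2^{-m(2\alpha+d)}\bigr)^r\le C\,|f|^p_{B^\beta_{p,p}}\Bigl(\frac{\|f\|_{L^\infty}^2}N\Bigr)^r .$$

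Second, in practice $a$ may be computed from the same data $Y$ that are being shrunk. Suppose that it is any measurable function of the data with values in a fixed interval $[a_-,a_+]\subset[0,\infty)$. The first entry of the maximum in (5) decreases with $\mu$, and the second is nondecreasing. So for $t\ge0$ and $\mu_-\le\mu\le\mu_+$, the argument for (14) gives

$$|S_\mu(t+z)-t|^2\le S_{\mu_-}(z)^2+\min\{t^2,\ (\mu_+-z)^2\}.$$

The right side does not involve $\mu$, and the rest of the proof is unchanged. Therefore (4) holds for such a data-dependent $a$, with $a_+$ in its first term and $a_-$ in its second.
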